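\documentclass[conference,onecolumn,a4paper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gl}{G_{\mathrm{lin}}}
\newcommand{\Gu}{G_{\mathrm{unc}}}

\begin{document}
\title{A Cube-Root Law for Multi-Access Coded Caching\\ with Linear Placement and Many Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much is gained in coded caching when every user reads $L\geq 2$ consecutive caches on a ring. Each cache holds a fraction $1/P$ of the library, with $P\geq L$, and the numbers of users and files tend to infinity. We prove that the optimal rate, over all linear placements and arbitrary delivery, is $P-\Theta(L^{2/3}P^{1/3})$, with absolute implied constants. The best previously known rate in this limit exceeds $P-2L$. The converse identifies the slack in the sliding-window entropy inequality as the dimension of an explicit subspace. The scheme uses coded placement and transmits formal derivatives of the files. We also prove that every uncoded placement needs rate at least $P-O(L\log(2P/L))$ in the same limit. Hence the cube-root saving requires coded placement.
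\end{abstract}

\section{Introduction}
\label{intro}
In the coded caching network of Maddah-Ali and Niesen \cite{MaN}, a server with $N$ files broadcasts to $K$ users, each having a cache of size $M$. Write $P=N/M$. The rate of their scheme stays bounded as $K$ grows, and tends to $P-1$. Hachem, Karamchandani and Diggavi \cite{HKD} introduced multi-access coded caching (MACC), in which $K$ caches lie on a ring and each user reads $L$ consecutive ones. A user then sees $L$ times as much memory, but shares most of it with its neighbours. The basic question is how much this additional access reduces the rate.

For many users, the rates in \cite{HKD,CWLZC} tend to $P-L$. After improvements such as \cite{ReK}, Wan, Wei, Cheng and Caire \cite{WWCC} found the optimal delivery for the standard uncoded placement, and showed it to be within a factor of two of the optimum under uncoded placement. Their rate tends to $P-(2L-1)+L(L-1)/P$. So these schemes save fewer than $2L$ files relative to $P$, however small the caches are.

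For unrestricted placement, Namboodiri and Rajan \cite{NaR} strengthened the cut-set bound with the sliding-window subset entropy inequality of \cite{JML}. They solved the case $K=N=3$, $L=2$ with a coded placement, and pointed out that coded placement should improve on the known schemes more generally. Later coded placements, such as that of \cite{CLK}, concern particular memory values. In the many-user limit, the lower bounds of \cite{NaR} and \cite{WWCC} are at most $P/2$. These results leave the saving anywhere between order $L$ and order $P$. We determine its order for linear placement.

\subsection{Contributions}
The following results hold as $K,N\to\infty$ with $L$ and $P$ fixed. Delivery is unrestricted.
\begin{itemize}
\item No linear placement, even one that codes across files, saves more than $O(L^{2/3}P^{1/3})$ files (Section \ref{main}: Theorem \ref{converse}).
\item An explicit linear scheme attains this order. As $P/L\to\infty$, the two bounds on the saving are within a factor of six (Section \ref{main}: Theorems \ref{scheme} and \ref{law}).
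\item No uncoded placement saves more than $O(L\log(2P/L))$ files. Thus the advantage of coded placement anticipated in \cite{NaR} is an unbounded number of files, already for $L=2$ (Section \ref{main}: Theorem \ref{uncoded}).
\end{itemize}

\subsection{Notations}
We write $[a:b]=\{a,\dots,b\}$, $[n]=[1:n]$ and $(x)^+=\max(x,0)$. Indices of users and caches are taken modulo $K$. Throughout,
\[
w=L-1,\qquad \tau=(w/P)^{1/3},\qquad\text{so that}\qquad P\tau^2=w/\tau=w^{2/3}P^{1/3}.
\]

\section{System Model}
\label{model}
The files $W_1,\dots,W_N$ are independent and uniform on $\F^F$, where $\F$ is a finite field. Entropies are in base $|\F|$. Cache $k\in[K]$ stores a function $Z_k$ of the files, consisting of at most $MF$ field symbols. User $k$ reads $Z_k,\dots,Z_{k+w}$. For each demand vector $\mathbf d\in[N]^K$, which is known to everyone, the server broadcasts a function $X_{\mathbf d}$ of the files. The scheme has rate $R$ if, for all $\mathbf d$ and $k$,
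\begin{equation}
\label{decode}
H(X_{\mathbf d})\leq RF,\qquad H(W_{d_k}\mid X_{\mathbf d},Z_k,\dots,Z_{k+w})=0 .
\end{equation}

\begin{defn}
A placement is \emph{linear} if every $Z_k$ is an $\F$-linear function of the whole library. It is \emph{uncoded} if every $Z_k$ is a list of library symbols. We denote by $R_{\mathrm{lin}}(M)$ and $R_{\mathrm{unc}}(M)$ the infimum of the rate over the respective class of placements, all finite fields, all $F$ and all delivery functions.
\end{defn}

\begin{defn}
For an integer $L\geq2$ and a real $P\geq L$, the \emph{multi-access gains} are
\[
\Gl(L,P)=P-\liminf_{K,N\to\infty}R_{\mathrm{lin}}(N/P),\qquad
\Gu(L,P)=P-\liminf_{K,N\to\infty}R_{\mathrm{unc}}(N/P).
\]
\end{defn}
No relation between $K$ and $N$ is assumed. The schemes below work for every $N$ and every large $K$, so all our results also hold with $\limsup$ in place of $\liminf$.

\section{Preliminaries}
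\label{prelim}
We first record the best known scheme.
\begin{lem}[Theorem 1 in \cite{WWCC}]
\label{known}
For $t\in[0:\lfloor K/L\rfloor]$ and $M=Nt/K$, the rate $\frac{(K-tL)(K-tL+t)}{K(t+1)}$ is achievable with uncoded placement.
\end{lem}
The result is stated in \cite{WWCC} for $N\geq K$. Its placement treats all files alike, so it applies to any $N$ if repeated requests are served as distinct ones. Taking $t=\lfloor K/P\rfloor$ gives
\begin{equation}
\label{trivial}
L\leq 2L-1-\frac{L(L-1)}{P}\leq \Gu(L,P)\leq \Gl(L,P)\leq P .
\end{equation}

Let $V$ be the $NF$-dimensional space of linear forms on the library. We identify a subspace $U\subseteq V$ with the random variable listing the values of its forms. Then $H(U)=\dim U$, and we put $|U|=\dim U/(NF)$. Files, and the caches of a linear placement, are subspaces in this sense.

For any random variable $X$, the function $f(U)=I(X;U)=\dim U-H(U\mid X)$ is nondecreasing. Since conditional entropy is submodular, $f$ is \emph{supermodular}:
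\[
f(U)+f(U')\leq f(U+U')+f(U\cap U').
\]
The next lemma is the standard argument behind Harder--Narasimhan filtrations \cite{HaN} and principal partitions \cite{Fuj}.
\begin{lem}
\label{chain}
Consider a family of subspaces that contains $0$ and $V$ and is closed under sums and intersections. Let $f$ be nondecreasing and supermodular on it. For each integer $r\geq0$, the function $f(U)-r|U|$ has a largest maximizer $Y_r$ in the family, and $V=Y_0\supseteq Y_1\supseteq\cdots$.
\end{lem}
\begin{proof}
Let $Y$ and $Y'$ be maximizers for $r$ and $r'$, where $r\geq r'$. Then
\[
f(Y+Y')-f(Y')\geq f(Y)-f(Y\cap Y')\geq r(|Y|-|Y\cap Y'|)\geq r'(|Y+Y'|-|Y'|).
\]
So $Y+Y'$ is a maximizer for $r'$. The case $r=r'$ gives a largest maximizer, and the case $r>r'$ gives the inclusions. Finally, $Y_0=V$ because $f$ is nondecreasing.
\end{proof}

\section{Main Results and Discussions}
\label{main}
We begin with the converse. In Theorems \ref{converse} and \ref{scheme}, $o(1)$ tends to zero as $P/w\to\infty$, uniformly in $L\geq2$.

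\begin{thm}[Converse for linear placement]
\label{converse}
\[
\Gl(L,P)\leq\Big(\frac54+\frac\pi2+o(1)\Big)\,w^{2/3}P^{1/3}.
\]
\end{thm}
The proof is in Section \ref{pfconverse}. If $h(c)$ is the average entropy of $c$ consecutive caches, the sliding-window inequality \cite{JML} says that $(c+1)h(c)-c\,h(c+1)\geq0$. This sign is what \cite{HKD} and \cite{NaR} use. For linear caches the left side is the average dimension of the intersection of $c+1$ consecutive windows. We bound the information that the transmission carries about this intersection. This lets us compare different window lengths after a genie has revealed part of the library. The other ingredient is the user-by-user decoding argument of \cite{WBW,YMA}.

The next example shows the delivery mechanism of our scheme in its simplest form.
\begin{exmp}
\label{ex}
Let $P$ be an integer. Let $S$ be the commutative $\F_2$-algebra generated by variables $\epsilon_{k,i}$, $k\in[K]$, $i\in[P]$, subject to $\epsilon_{k,i}^2=0$. In characteristic two, the partial derivatives $\partial_{k,i}$ are well defined on $S$ and obey the product rule. Regard each file as a vector in $S^P$. Cache $k$ stores $\epsilon_k\cdot W_n$ for all $n$, where $\epsilon_k=(\epsilon_{k,1},\dots,\epsilon_{k,P})$. For each $i\in[P]$, the server sends $X_i=\sum_{k'}\partial_{k',i}W_{d_{k'}}$. User $k$ computes
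\[
\sum_{k'}\partial_{k',i}\big(\epsilon_k\cdot W_{d_{k'}}\big)-\epsilon_k\cdot X_i ,
\]
which is the $i$-th coordinate of $W_{d_k}$. Hence the rate $P$ is achieved for every $K$. One transmission of the size of a file has carried a separate symbol to every cache.
\end{exmp}
As in interference alignment \cite{CaJ}, the interference is removable because the operators involved commute. Here a derivative commutes with the coefficients of every cache but one. Adding stored symbols that tie distant caches together gives the following result.

\begin{thm}[A linear scheme]
\label{scheme}
Let $q,\Delta,n$ be positive integers, and put
\[
t=q\Delta,\quad \alpha=q(t+2nw),\quad \beta=\frac{wn(n+1)}2,\quad e=(t-\Delta)nw,\quad p_A=t\alpha,\quad p_B=(t+\Delta)\beta+e .
\]
For every $N$ and every $K>2(n+1)w$, there is a scheme with linear placement and linear delivery, memory $M=N/P_0$ and rate $R_0$, where
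\begin{equation}
\label{point}
P_0=\frac{p_A+p_B}{\alpha+\beta},\qquad R_0=t+\frac{\Delta\,p_B}{p_A+p_B}.
\end{equation}
Consequently,
\begin{equation}
\label{achieve}
\Gl(L,P)\geq\big(3\cdot2^{-8/3}-o(1)\big)\,w^{2/3}P^{1/3}.
\end{equation}
\end{thm}
The proof is in Section \ref{pfscheme}. The constants in the two theorems are $2.820\ldots$ and $0.472\ldots$. Together they give our main result.

\begin{thm}[Cube-root law]
\label{law}
There are absolute constants $C_1,C_2>0$ such that, for all $L\geq2$ and $P\geq L$,
\[
C_1L^{2/3}P^{1/3}\leq \Gl(L,P)\leq C_2L^{2/3}P^{1/3}.
\]
\end{thm}
\begin{proof}
We have $L/2\leq w\leq L$. If $P/w$ exceeds a suitable absolute constant, apply Theorems \ref{converse} and \ref{scheme}. Otherwise $L$, $P$ and $L^{2/3}P^{1/3}$ have the same order, and \eqref{trivial} suffices.
\end{proof}

The exponent has the following informal explanation. A converse based on windows of $c$ caches loses about $wP/c$, because $w$ users straddle each boundary. If parts of a file are transmitted with multiplicities that differ by a fraction $\kappa$, dependence inside the windows can save about $c\kappa$, while the imbalance costs about $P\kappa^2$. These three quantities agree at $c=P\tau$ and $\kappa=\tau$.

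Uncoded placement cannot exploit such an imbalance.
\begin{thm}[Converse for uncoded placement]
\label{uncoded}
For all $L\geq2$ and $P\geq L$,
\[
\Gu(L,P)\leq 2+3w\big(1+2\ln(2P/w)\big).
\]
\end{thm}
The proof is in Appendix \ref{pfuncoded}. For every fixed $L\geq2$, both $\Gl-\Gu$ and $\Gl/\Gu$ therefore tend to infinity with $P$.

The scheme of Theorem \ref{scheme} is meant to identify the limit. It needs very large files, and it improves on Lemma \ref{known} only when $P/L$ is large.

\section{Proofs of Theorem \ref{converse} and Theorem \ref{scheme}}
\label{proofs}
\subsection{Proof of Theorem \ref{converse}}
\label{pfconverse}
Fix $L$ and $P$. Take a sequence of schemes with linear placement, $K,N\to\infty$ and $M=N/P$, whose rates tend to $R=P-\Gl(L,P)$. In Steps 1 and 2, $o(1)$ refers to this sequence. Put $r_1=\lceil2P\rceil$ and $\bar c=\lceil P\rceil$.

\emph{Step 1: A chain of genies.} Let the demands be independent and uniform on $[N]$. For a subspace $U$ that may depend on $\mathbf d$, put
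\[
\iota(U)=\frac1F\,\E\,I(X_{\mathbf d};U),\qquad \delta(U)=\E|U|.
\]
Here the mutual information is evaluated for each fixed $\mathbf d$ and then averaged.

We want genies that are nearly optimal for a long run of users, but independent of the demands in that run. We find them by an increment argument of the kind used for regularity lemmas \cite{Tao}. Let $m=\lfloor\sqrt K\rfloor$. For $j\in[0:m]$ define
\[
f_j(U)=\frac1F\,\E\big[I(X_{\mathbf d};U)\,\big|\,d_1,\dots,d_{jm}\big],\qquad
\Psi_j=\sum_{r=0}^{r_1}\E\max_{U\subseteq V}\big(f_j(U)-r|U|\big).
\]
Each $\Psi_j$ lies between $0$ and $(r_1+1)(R+o(1))$. Hence some $j<m$ has $\Psi_{j+1}-\Psi_j\leq o(1)$. Fix this $j$, and let $Y_r$ be the chain given by Lemma \ref{chain} for $f_j$. It depends only on the first $jm$ demands, so $\E f_{j+1}(Y_r)=\E f_j(Y_r)=\iota(Y_r)$. The numbers
\[
\E\max_U\big(f_{j+1}(U)-r|U|\big)-\big(\iota(Y_r)-r\delta(Y_r)\big),\qquad r\in[0:r_1],
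\]
are thus nonnegative, and they sum to $\Psi_{j+1}-\Psi_j$. It follows that, uniformly over all $U$ determined by the first $(j+1)m$ demands,
\begin{equation}
\label{opt}
\iota(U)-\iota(Y_r)\leq r\big(\delta(U)-\delta(Y_r)\big)+o(1),\qquad r\in[0:r_1].
\end{equation}

We use decodability in the following form. Suppose that $U$ contains all caches of user $i$, and that $U\subseteq U'$, where $U'$ does not depend on $d_i$. Then
\begin{equation}
\label{dec}
\iota(U+W_{d_i})-\iota(U)\geq1-\delta(U').
\end{equation}
Indeed, \eqref{decode} gives $I(X_{\mathbf d};W_{d_i}\mid U)=H(W_{d_i}\mid U)\geq H(W_{d_i}\mid U')$. The average of the last term over $d_i$ is at least $H(W_1,\dots,W_N\mid U')/N=F(1-|U'|)$.

\emph{Step 2: Inequalities for windows.} For $c\in[w:\bar c]$, let
\[
A_{k,c}=Z_k+\dots+Z_{k+c-1}+W_{d_k}+\dots+W_{d_{k+c-L}}.
\]
This space consists of $c$ consecutive caches and the files requested by the $c-w$ users who read only those caches. Let $k$ be uniform on $[jm+1:(j+1)m-2\bar c]$ and independent of $\mathbf d$, and include $k$ in the averages $\iota$ and $\delta$. Pass to a subsequence along which the following finitely many limits exist:
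\[
v_r=\lim\big(1-\delta(Y_r)\big),\quad
h_r(c)=\lim\big(\delta(A_{k,c}+Y_r)-\delta(Y_r)\big),\quad
x_r(c)=\lim\big(\iota(A_{k,c}+Y_r)-\iota(Y_r)\big).
\]
Since $m\to\infty$, shifting $k$ by at most $\bar c$ does not change these limits. Since $|W_n|=1/N\to0$, adding or omitting boundedly many files does not change the limit of any $\delta$. Therefore $0\leq h_r(c)\leq c/P$. Also, $v_r$ is nondecreasing in $r$, $h_r(c)$ is nondecreasing in $r$ and $c$, and $v_0=h_0(c)=x_0(c)=0$.

\begin{lem}
\label{four}
For $r\in[r_1]$ and $c\in[w:\bar c]$, with $c<\bar c$ in \eqref{slide},
\begin{align}
R&\geq\sum_{\rho=1}^{r_1}(\rho-1)(v_\rho-v_{\rho-1})+r_1(1-v_{r_1})=\sum_{\rho=1}^{r_1}(1-v_\rho),\label{rate}\\
x_r(c)&\geq(c-w)\big(v_r-h_r(c)\big),\label{users}\\
x_r(c)-x_{r-1}(c)&\leq r\big(h_r(c)-h_{r-1}(c)\big),\label{level}\\
(c+1)x_r(c)-c\,x_r(c+1)&\leq r\big[(c+1)h_r(c)-c\,h_r(c+1)\big]-w\Big(v_r-\frac{2c}{P}\Big).\label{slide}
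\end{align}
\end{lem}
\begin{proof}
For \eqref{rate}, apply \eqref{opt} at level $\rho-1$ with $U=Y_\rho$ for each $\rho\in[r_1]$, and at level $r_1$ with $U=0$. Add these inequalities and use $\iota(V)\leq R+o(1)$.

For \eqref{users}, let $c>w$ and apply \eqref{dec} to user $k+c-L$, with $U=U'=A_{k,c-1}+Z_{k+c-1}+Y_r$. This gives $x_r(c)-x_r(c-1)\geq v_r-h_r(c)$. Now sum, using $x_r(w)\geq0$ and the monotonicity of $h_r$.

For \eqref{level}, write $A=A_{k,c}$ and $U=(A+Y_r)\cap Y_{r-1}$. Supermodularity gives
\begin{equation}
\label{levelgen}
\big[\iota(A+Y_r)-\iota(Y_r)\big]-\big[\iota(A+Y_{r-1})-\iota(Y_{r-1})\big]\leq\iota(U)-\iota(Y_r).
\end{equation}
The same relation holds with equality for $\delta$. Now apply \eqref{opt} to $U$.

For \eqref{slide}, put
\[
B_i=A_{k+i,c}+Y_r,\qquad B_i^+=A_{k+i,c+1}+Y_r,\qquad T_i=B_0\cap\dots\cap B_i,\qquad U_i=T_i+B_{i+1}.
\]
Let $0\leq i<c$. The cache $Z_{k+i}$ lies in each of $B_0,\dots,B_i$, and hence in $T_i$. So
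\[
Z_{k+i}+\dots+Z_{k+i+c}+Y_r\subseteq U_i\subseteq B_i^+ .
\]
Thus $\delta(T_i)-\delta(T_{i+1})=\delta(U_i)-\delta(B_{i+1})$ tends to $h_r(c+1)-h_r(c)$. Summing over $i$,
\begin{equation}
\label{slack}
\delta(T_c)-\delta(Y_r)\longrightarrow(c+1)h_r(c)-c\,h_r(c+1).
\end{equation}
By supermodularity, $\iota(T_i)-\iota(T_{i+1})\leq\iota(U_i)-\iota(B_{i+1})$. We always have $\iota(U_i)\leq\iota(B_i^+)$, and we can improve this for the $w$ indices $i\in[c-w:c-1]$. For such $i$, the space $U_i$ contains the caches of user $k+i$, and $U_i+W_{d_{k+i}}\subseteq B_i^+$. Moreover, $U_i\subseteq B_0+B_{i+1}$. The latter space involves at most $2c$ caches and does not depend on $d_{k+i}$. Hence \eqref{dec} gives
\[
\iota(U_i)\leq\iota(B_i^+)-(v_r-2c/P)+o(1).
\]
Summing over $0\leq i<c$, we obtain
\begin{equation}
\label{preslide}
(c+1)x_r(c)-c\,x_r(c+1)+w(v_r-2c/P)\leq\iota(T_c)-\iota(Y_r)+o(1).
\end{equation}
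The space $T_c$ is determined by $k$ and the first $(j+1)m$ demands. So \eqref{opt} and \eqref{slack} give \eqref{slide}.
\end{proof}

Put $\eta_r(c)=h_r(c)/c\in[0,1/P]$ and $\xi_r(c)=(x_r(c)+wv_r)/c$. Then \eqref{users}--\eqref{slide} become
\begin{align}
\xi_r(c)&\geq v_r-(c-w)\eta_r(c),\label{n1}\\
\xi_r(c)-\xi_{r-1}(c)&\leq r\big(\eta_r(c)-\eta_{r-1}(c)\big)+\frac wc(v_r-v_{r-1}),\label{n2}\\
\xi_r(c)-\xi_r(c+1)&\leq r\big(\eta_r(c)-\eta_r(c+1)\big)+\frac{2w}{P(c+1)}.\label{n3}
\end{align}

\emph{Step 3: A window length for each genie.} From now on, $\tau$ is smaller than a suitable absolute constant, and all implied constants are absolute. For $r\in[0:r_1]$, let
\[
\theta_r=\tau^2+\big((r/P-1)^+\big)^2,\qquad c_r=\max\big(w,\lceil w/\theta_r\rceil\big),\qquad s_r=c_r-w .
\]
The sequence $c_r$ is nonincreasing, with $c_0=\lceil P\tau\rceil\leq\bar c$ and $c_{r_1}=w$. We also have $w/c_{r-1}\leq\theta_r$ and $s_r\leq w/\theta_r\leq P\tau$.

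Write $\xi_r=\xi_r(c_r)$, $\eta_r=\eta_r(c_r)$ and $p_r=v_r-v_{r-1}\geq0$. Adding \eqref{n2} for $c=c_{r-1}$ to \eqref{n3} for all $c\in[c_r:c_{r-1}-1]$ gives
\begin{equation}
\label{path}
\xi_r-\xi_{r-1}\leq r(\eta_r-\eta_{r-1})+\frac{w}{c_{r-1}}p_r+\frac{2w}P\ln\frac{c_{r-1}}{c_r}.
\end{equation}
We choose weights that eliminate the $\eta_r$. Let $r_0=\lceil P/4\rceil$ and, for $r\in[r_0:r_1]$,
\[
\sigma_r=\sum_{\rho=r}^{r_1}\frac{s_\rho}{\rho(\rho+1)},\qquad \lambda_r=\frac{1-\sigma_r}{r}.
\]
Set $\lambda_r=\lambda_{r_0}$ for $r<r_0$, and $\lambda_{r_1+1}=0$. For $r\geq r_0$, both $\sigma_r$ and $s_r/r$ are at most $4\tau$. Hence, for $r_0\leq r<r_1$,
\[
0\leq\lambda_r-\lambda_{r+1}=\frac{1-\sigma_{r+1}-s_r/r}{r(r+1)}\leq\frac1{r(r+1)},\qquad
r\lambda_r-(r+1)\lambda_{r+1}=-\frac{s_r}{r(r+1)}.
\]
So $\lambda_r$ is nonnegative, nonincreasing and at most $4/P$. Furthermore,
\[
\omega_r:=r\lambda_r-(r+1)\lambda_{r+1}+s_r(\lambda_r-\lambda_{r+1})
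\]
is at most $0$ for every $r<r_1$, and $\omega_{r_1}=1$. Summation by parts and \eqref{n1} give
\[
\sum_{r=1}^{r_1}\lambda_r(\xi_r-\xi_{r-1})=\sum_{r=1}^{r_1}(\lambda_r-\lambda_{r+1})\xi_r
\geq\sum_{r=1}^{r_1}\lambda_rp_r-\sum_{r=1}^{r_1}(\lambda_r-\lambda_{r+1})s_r\eta_r .
\]
Multiplying \eqref{path} by $P^2\lambda_r$ and summing, we therefore get
\[
\sum_{r=1}^{r_1}P^2\lambda_r\Big(1-\frac w{c_{r-1}}\Big)p_r\leq P^2\sum_{r=1}^{r_1}\omega_r\eta_r+8w\ln\frac{c_0}w\leq P+8w\ln\frac{c_0}w .
\]
Together with \eqref{rate}, this yields
\begin{equation}
\label{avg}
R+P+1+8w\ln\frac{c_0}w\geq\sum_{r=1}^{r_1}p_rQ_r+2P(1-v_{r_1}),\qquad
Q_r=r+P^2\lambda_r\Big(1-\frac w{c_{r-1}}\Big).
\end{equation}
The right side is a weighted average of the $Q_r$ and $2P$. It remains to bound $Q_r$ from below.

For $r<r_0$, we have $Q_r\geq P^2(1-4\tau)(1-\tau^2)/r_0\geq2P$. For $r\geq r_0$, put $y=(1-r/P)^+\leq3/4$, and note that $1/P\leq\tau^3$. The terms of $\sigma_r$ with $\rho\geq P$ sum to at most
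\[
\frac w{P^2}\Big(\frac1{\tau^2}+P\int_0^\infty\frac{du}{\tau^2+u^2}\Big)\leq\tau^4+\frac\pi2\tau^2 .
\]
If $r<P$, the other terms sum to at most $P\tau(1/r-1/\lceil P\rceil)\leq\tau y/(1-y)+\tau^4$. Using $r+P^2/r=2P+(P-r)^2/r$, we find
\[
Q_r-2P\geq\frac{P^2}r\Big[\Big(1-\frac rP\Big)^2-\theta_r-\sigma_r\Big]
\geq\frac{P^2}r\Big[y^2-\frac{\tau y}{1-y}-\Big(1+\frac\pi2\Big)\tau^2-2\tau^4\Big].
\]
The last bracket is positive if $y\geq5\tau$. If $y<5\tau$, it is at least $-(\frac54+\frac\pi2+O(\tau))\tau^2$, because $y^2-\tau y\geq-\tau^2/4$. In that case we also have $P^2/r\leq(1+O(\tau))P$. Substituting in \eqref{avg},
\[
P-R\leq\Big(\frac54+\frac\pi2+O(\tau)\Big)P\tau^2+1+8w\ln\frac{c_0}w .
\]
Since $c_0/w\leq2/\tau^2$ and $w=P\tau^3\geq1$, the last two terms are $O(\tau\ln(1/\tau))\,P\tau^2$. Theorem \ref{converse} follows.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{scheme}}
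\label{pfscheme}
A \emph{span} is a pair $I=(k,\ell)$ with $k\in[K]$ and $\ell\in[w+1:(n+1)w]$. Its \emph{ends} are the caches $k$ and $k+\ell$. Its \emph{relays} are the caches $k+w,k+2w,\dots,k+m_Iw$, where $m_I=\lceil\ell/w\rceil-1$. For fixed $k$, each value in $[n]$ occurs as $m_I$ exactly $w$ times. Put $\mu=qt$.

\emph{Step 1: The alphabet.} Let $\F$ have characteristic two and at least $K\mu$ elements. Let $S_0$ be the commutative $\F$-algebra generated by finitely many variables $\epsilon$, subject to $\epsilon^2=0$. Obtain $S$ from $S_0$ by adjoining, for each span $I$, a vector $\zeta_I$ of $p_A$ further variables with square zero. Then $S$ is a free $S_0$-module, with the square-free monomials in the $\zeta$-variables as a basis. Its rank does not depend on the number of $\epsilon$-variables. We take as many of those as Step 2 requires.

A derivation is an $\F$-linear map that obeys the product rule. In characteristic two it annihilates all squares, so its values on the variables may be prescribed arbitrarily. We extend each derivation of $S_0$ to $S$ by letting it annihilate the $\zeta$-variables. Derivations act entrywise on vectors and matrices.

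\emph{Step 2: Placement.} Each file is a pair $(a,b)\in S^{p_A}\times S^{p_B}$. A \emph{row} $\rho$ is a map
\[
(a,b)\mapsto z_\rho\cdot a+y_\rho(b)\in S,
\]
where $z_\rho\in S^{p_A}$ and $y_\rho:S^{p_B}\to S$ is $S_0$-linear. A cache that holds a row stores its value on every file. There are three kinds of rows.
\begin{itemize}
\item \emph{Plain rows.} Cache $k$ holds $\mu$ rows with $y_\rho=0$ and $z_\rho=u_{k,1},\dots,u_{k,\mu}$. Each $u_{k,s}$ is a vector in $\F^{p_A}$ plus a vector of new $\epsilon$-variables. The constant parts are distinct Vandermonde vectors, so any $p_A$ or fewer of them are independent.
\item \emph{End rows.} For each span $I$ and each $j\in[q]$, let $z_{I,j}$ be a vector of new $\epsilon$-variables. Each of the two ends of $I$ holds a row with $z_\rho=z_{I,j}$.
\item \emph{Relay rows.} For each span $I$, each relay of $I$ holds a row with $z_\rho=\zeta_I$.
\end{itemize}
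Every end row and every relay row has its own $y_\rho$. In the monomial basis, all entries of the matrix of $y_\rho$ over $S_0$ are new $\epsilon$-variables. Each cache holds $\mu+2qnw=\alpha$ plain and end rows, and $\beta$ relay rows. So the placement is $\F$-linear, with $M=N/P_0$.

\emph{Step 3: Transmission.} Let $(a_k,b_k)$ be the file requested by user $k$. Repeated requests are allowed. For each $j\in[0:q]$, $i\in[\Delta]$ and $k\in[K]$, we will choose a derivation $D_k^{j,i}$ of $S_0$. Put
\[
A^{j,i}=\sum_kD_k^{j,i}a_k,\qquad B^{j,i}=\sum_kD_k^{j,i}b_k .
\]
For $j\in[q]$, let $E_j$ be the derivation of $S$ that annihilates $S_0$ and satisfies $E_j\zeta_I=z_{I,j}$ for all $I$. It is $S_0$-linear. The server sends all $t+\Delta$ vectors $B^{j,i}$, and the $t$ vectors
\[
\tilde A^{j,i}=A^{j,i}+E_jA^{0,i},\qquad j\in[q],\ i\in[\Delta].
\]
It does not send $A^{0,i}$. The rate is $\big(tp_A+(t+\Delta)p_B\big)/(p_A+p_B)=R_0$.

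\emph{Step 4: What each row reveals.} A user who reads the cache holding $\rho$ can compute
\begin{equation}
\label{g}
g_\rho^{j,i}:=\sum_kD_k^{j,i}\big(z_\rho\cdot a_k+y_\rho(b_k)\big)-y_\rho(B^{j,i})=z_\rho\cdot A^{j,i}+f_\rho^{j,i},
\end{equation}
where, by the product rule,
\[
f_\rho^{j,i}=\sum_k(D_k^{j,i}z_\rho)\cdot a_k+\sum_k(D_k^{j,i}y_\rho)(b_k).
\]
For $j\in[q]$, the user can also compute
\begin{equation}
\label{gt}
\tilde g_\rho^{j,i}:=g_\rho^{j,i}+E_jg_\rho^{0,i}-z_\rho\cdot\tilde A^{j,i}=(E_jz_\rho)\cdot A^{0,i}+\tilde f_\rho^{j,i},
\qquad \tilde f_\rho^{j,i}=f_\rho^{j,i}+E_jf_\rho^{0,i}.
\end{equation}
Here $E_jz_\rho=0$ for plain and end rows, and $E_jz_\rho=z_{I,j}$ for the relay rows of $I$.

Call $\sum_k\phi_k\cdot a_k$, with $\phi_k\in S_0^{p_A}$, an \emph{$a$-message}. Call $\sum_k\psi_k(b_k)$, with $S_0$-linear maps $\psi_k:S^{p_B}\to S$, a \emph{$b$-message}. We set $D_k^{0,i}z_\rho=0$ for all rows. Since the $\epsilon$-variables in Step 2 are distinct, the server can choose the following independently of one another:
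\begin{enumerate}
\item[(a)] for each plain row, $\tilde f_\rho^{j,i}$ as an arbitrary $a$-message;
\item[(b)] for each pair of end rows with the same $z_\rho$, a common value of $\tilde f_\rho^{j,i}$ as an arbitrary $a$-message;
\item[(c)] for each end or relay row, $f_\rho^{0,i}$ as an arbitrary $b$-message;
\item[(d)] for each relay row, $\tilde f_\rho^{j,i}$ as an arbitrary $b$-message.
\end{enumerate}
Indeed, the $a$-messages are fixed by $D_k^{j,i}z_\rho=\phi_k$, and (c) is fixed by $D_k^{0,i}y_\rho=\psi_k$. For $j\in[q]$, the choice
\[
D_k^{j,i}y_\rho=\psi_k'-E_j\circ(D_k^{0,i}y_\rho)
\]
makes the $b$-part of $\tilde f_\rho^{j,i}$ equal to $\sum_k\psi_k'(b_k)$. This choice is permitted because its right side is $S_0$-linear. It gives (d), and with $\psi_k'=0$ it gives (b).

\emph{Step 5: Delivering $a_k$.} For a span $(k,\ell)$, item (b) provides $q\cdot t=\mu$ messages. By \eqref{gt}, both user $k$ and user $k+\ell$ obtain them. Choose them to be
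\[
u_{k+\ell,s}\cdot a_k+u_{k,s}\cdot a_{k+\ell},\qquad s\in[\mu].
\]
User $k$ finds the second term in cache $k$, and user $k+\ell$ finds the first in cache $k+\ell$. Over all spans, user $k$ thus learns $u_{k\pm\ell,s}\cdot a_k$ for all $\ell$ and $s$. As $K>2(n+1)w$, these are $2nw\mu$ distinct plain rows, and their constant parts are independent.

Complete those constant parts to a basis of $\F^{p_A}$. This takes $p_A-2nw\mu=t\mu$ vectors. Item (a) provides exactly $t\mu$ messages at cache $k$, and we use them to send the products of these vectors with $a_k$. The resulting square matrix is invertible over $S_0$, because its determinant is a nonzero constant plus a nilpotent element. So user $k$ recovers $a_k$.

\emph{Step 6: Delivering $b_k$.} Fix a span $I=(k,\ell)$, $j\in[q]$ and $i\in[\Delta]$. List, in order along the span,
\begin{itemize}
\item $g_\rho^{0,i}$ for the end row with $z_\rho=z_{I,j}$ in cache $k$;
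\item $\tilde g_\rho^{j,i}$ for the $m_I$ relay rows of $I$;
\item $g_\rho^{0,i}$ for the end row with $z_\rho=z_{I,j}$ in cache $k+\ell$.
\end{itemize}
By \eqref{g} and \eqref{gt}, each entry is the same quantity $z_{I,j}\cdot A^{0,i}$ plus a freely chosen $b$-message. Consecutive entries belong to caches at distance at most $w$. Hence the users $k,k+w,\dots,k+m_Iw$ can each compute one consecutive difference, in which the common quantity cancels. Taking the $b$-messages to be partial sums makes these $m_I+1$ differences arbitrary $b$-messages.

Likewise, for each $I$ and $i$, the values $g_\rho^{0,i}$ of the relay rows of $I$ equal $\zeta_I\cdot A^{0,i}$ plus freely chosen $b$-messages. They give $m_I-1$ more differences, to the users $k+w,\dots,k+(m_I-1)w$.

No message from (c) or (d) occurs in two lists. By cyclic symmetry, every user obtains
\[
w\sum_{m=1}^n\big[t(m+1)+\Delta(m-1)\big]=(t+\Delta)\beta+e=p_B
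\]
differences. Choose those of user $k$ to be the $p_B$ coordinates of $b_k$. Every user now has its file, which proves \eqref{point}.

\emph{Step 7: Choice of parameters.} Direct substitution in \eqref{point} gives
\begin{equation}
\label{gain}
P_0=t+\frac{\Delta\beta+e}{\alpha+\beta},\qquad
P_0-R_0=\frac e{\alpha+\beta}\Big(1-\frac\Delta{P_0}\Big)-\frac\beta{\alpha+\beta}\cdot\frac{\Delta(t+\Delta-P_0)}{P_0}.
\end{equation}
Since $0\leq e\leq\Delta\alpha$, we have $q\Delta\leq P_0\leq(q+1)\Delta$. Given $P$, take
\[
q=\lceil2^{1/3}/\tau\rceil,\qquad n=\lceil2^{2/3}/\tau^2\rceil,\qquad \lfloor P/(q+1)\rfloor\leq\Delta\leq\lceil P/q\rceil .
\]
As $\tau\to0$, uniformly in $w$ and in these $\Delta$,
\[
t\sim P,\quad \Delta\sim2^{-1/3}P\tau,\quad \alpha\sim\beta\sim2^{1/3}P/\tau,\quad e\sim2^{2/3}P^2\tau,\quad P_0=\big(q+\tfrac12+o(1)\big)\Delta .
\]
So \eqref{gain} gives
\begin{equation}
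\label{gain2}
P_0-R_0=\big(2^{-2/3}-\tfrac14\,2^{-2/3}+o(1)\big)P\tau^2=\big(3\cdot2^{-8/3}+o(1)\big)P\tau^2 .
\end{equation}
At the smallest $\Delta$ we have $P_0\leq P$, and at the largest we have $P_0\geq P$. Hence two consecutive values of $\Delta$ give values $P_1\leq P\leq P_2$ of $P_0$, with $P_2-P_1=q+o(P\tau)=o(P\tau)$.

Share memory between these two schemes, with weights $\nu_1+\nu_2=1$ such that $\nu_1/P_1+\nu_2/P_2=1/P$. Irrational weights are approached by rational ones that use less memory. We have
\[
\nu_1P_1+\nu_2P_2-P=\sum_{i=1}^2\nu_i\frac{(P_i-P)^2}{P_i}=o(P\tau^2).
\]
Together with \eqref{gain2}, this proves \eqref{achieve}.\hfill$\blacksquare$

\section{Conclusion}
With linear placement and many users and files, access to $L\geq2$ consecutive caches lowers the optimal rate to $N/M-\Theta(L^{2/3}(N/M)^{1/3})$. With uncoded placement, the saving is at most of order $L\log(2N/(LM))$. We have not determined the sharp constant in the cube-root law, nor the exact order of the uncoded gain. The converse uses intersections of subspaces, and whether it extends to nonlinear placement remains open.

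\appendices
\section{Proof of Theorem \ref{uncoded}}
\label{pfuncoded}
Call a subspace of $V$ a \emph{coordinate subspace} if it is spanned by library symbols. Sums and intersections of such subspaces correspond to unions and intersections of sets. For an uncoded placement, all files and caches are coordinate subspaces.

Repeat Steps 1 and 2 of Section \ref{pfconverse} with $R=P-\Gu(L,P)$, taking all maxima over coordinate subspaces. Every space to which \eqref{opt} is applied is then a coordinate subspace. So Lemma \ref{four} and its proof remain valid.

Let $J=\bigcap_{i=0}^cA_{k+i,c}$. By distributivity, the space $T_c$ at level $r$ is now $J+Y_r$, with the same $J$ for all $r$. Apply \eqref{levelgen} and \eqref{opt} with $A=J$ at each level $\rho\in[r]$, and add. By \eqref{slack}, this gives
\[
\iota(T_c)-\iota(Y_r)\leq c(c+1)\big(b_r(c)-b_r(c+1)\big)+o(1),\qquad
b_r(c):=\sum_{\rho=1}^r\rho\big(\eta_\rho(c)-\eta_{\rho-1}(c)\big).
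\]
Inserting this in \eqref{preslide}, we get the following replacement for \eqref{n3}:
\[
\xi_r(c)-\xi_r(c+1)\leq b_r(c)-b_r(c+1)+\frac{2w}{P(c+1)} .
\]
Sum it over $c\in[w:\bar c-1]$. By \eqref{n1}, $\xi_r(w)\geq v_r$. Summing \eqref{n2} over the levels gives $\xi_r(\bar c)\leq b_r(\bar c)+w/P$. Therefore
\[
v_r\leq b_r(w)+\frac wP\Big(1+2\ln\frac{2P}w\Big).
\]
The increments $\eta_\rho(w)-\eta_{\rho-1}(w)$ are nonnegative and sum to at most $1/P$. Hence
\[
\sum_{r=1}^{r_1}b_r(w)=\sum_{\rho=1}^{r_1}\rho(r_1+1-\rho)\big(\eta_\rho(w)-\eta_{\rho-1}(w)\big)\leq\frac{(r_1+1)^2}{4P}.
\]
Now \eqref{rate} yields
\[
R\geq r_1-\frac{(r_1+1)^2}{4P}-\frac{r_1w}P\Big(1+2\ln\frac{2P}w\Big).
\]
The first two terms equal $P-1-(r_1+1-2P)^2/(4P)$, which is at least $P-2$. Since $r_1\leq3P$, Theorem \ref{uncoded} follows.\hfill$\blacksquare$

\begin{thebibliography}{14}
\bibitem{MaN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 5, 2014.
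\bibitem{HKD} J. Hachem, N. Karamchandani, and S. N. Diggavi, ``Coded caching for multi-level popularity and access,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 5, 2017.
\bibitem{CWLZC} M. Cheng, K. Wan, D. Liang, M. Zhang, and G. Caire, ``A novel transformation approach of shared-link coded caching schemes for multiaccess networks,'' arXiv:2012.04483.
\bibitem{ReK} K. S. Reddy and N. Karamchandani, ``Structured index coding problem and multi-access coded caching,'' arXiv:2012.04705.
\bibitem{WWCC} K. Wan, H. Wei, M. Cheng, and G. Caire, ``The exact optimal delivery scheme for the cyclically $L$-separated placement in multi-access coded caching,'' arXiv:2611.21006.
\bibitem{NaR} K. K. K. Namboodiri and B. S. Rajan, ``An improved lower bound for multi-access coded caching,'' arXiv:2201.09127.
\bibitem{JML} J. Jiang, N. Marukala, and T. Liu, ``Symmetrical multilevel diversity coding and subset entropy inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 1, 2014.
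\bibitem{CLK} Z. Chen, N. Liu, and W. Kang, ``A cyclic placement strategy for multi-access coded caching,'' arXiv:2312.04922.
\bibitem{HaN} G. Harder and M. S. Narasimhan, ``On the cohomology groups of moduli spaces of vector bundles on curves,'' \emph{Math. Ann.}, vol. 212, 1975.
\bibitem{Fuj} S. Fujishige, \emph{Submodular Functions and Optimization}, 2nd ed. Elsevier, 2005.
\bibitem{WBW} C.-Y. Wang, S. Saeedi Bidokhti, and M. Wigger, ``Improved converses and gap-results for coded caching,'' arXiv:1702.04834.
\bibitem{YMA} Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' arXiv:1702.04563.
\bibitem{CaJ} V. R. Cadambe and S. A. Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 8, 2008.
\bibitem{Tao} T. Tao, ``Szemer\'edi's regularity lemma revisited,'' \emph{Contrib. Discrete Math.}, vol. 1, no. 1, 2006.
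\end{thebibliography}
\end{document}
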